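\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Qp}{\mathbb{Q}^{\geq 0}}
\newcommand{\Rp}{\mathbb{R}^{\geq 0}}
\newcommand{\hull}[1]{\langle #1\rangle}

\begin{document}

\title{{\bf Consistent Extensions, Undecidability, and Positive Semirings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise consistency of relations over a hypergraph implies global
consistency precisely when the hypergraph is acyclic, and the same is true
of probability distributions. Atserias and Kolaitis accounted for this
agreement by proving the theorem for $K$-relations, taken up to
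normalization, over every positive semiring $K$. We study the relative form
of the question. Given a hypergraph $H$ and a larger hypergraph $G$ on the
same attributes, does every pairwise consistent collection of $K$-relations
over $H$, with finite supports of any size, extend to a pairwise consistent
collection over $G$? We prove a dichotomy. If $a+a=a$ for some non-zero $a$
in $K$, then the answer is the same as for ordinary relations, and it is
decidable. For every other positive semiring the problem is undecidable,
even if the hyperedges of $H$ have at most three attributes. If they have at
most two, then the answer does not depend on $K$. For probability
distributions the problem is $\Pi^0_1$-complete, and we characterize its
positive instances: all collections extend if and only if one countable
mixture of acyclic joins, chosen independently of the data, extends them
all. Finite mixtures do not always suffice. As a consequence, no algorithm
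can tell whether adding given clusters to the local linear programming
relaxation of a graphical model tightens it for some finite domains and
some potentials.
\end{abstract}

\section{Introduction}

A collection of local descriptions that agree on their overlaps need not
come from a global description. Vorob'ev~\cite{Vor62} determined the
hypergraphs over which this never happens for probability distributions,
and Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY83} did the same for
database relations. In both cases they are the acyclic hypergraphs. Atserias
and Kolaitis~\cite{AK20} placed the two theorems in one framework. They
considered relations whose tuples carry values from a positive semiring
$K$, compared them up to normalization, and showed that acyclicity is the
answer for every $K$. They later treated bags~\cite{AK21} and relations over
monoids~\cite{AK23} without normalization.

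Between pairwise and global consistency there are many intermediate
conditions. A collection over a hypergraph $H$ may extend to a pairwise
consistent collection over a hypergraph $G$ with larger hyperedges, without
extending to all attributes at once. Local consistency algorithms in
constraint satisfaction test for extensions of this kind. In graphical
models, passing from $H$ to $G$ is the standard way to tighten a linear
programming relaxation~\cite{SMG08}. In the foundations of quantum
mechanics, such extensions were studied by Garg and Mermin~\cite{GM84} for
probabilities and by Mansfield and Barbosa~\cite{MB14} for possibilities.

Say that the pair $(H,G)$ has the \emph{extension property} for
$K$-relations if every pairwise consistent collection over $H$ extends to
$G$. The theorems above settle the case in which $G$ has a single
hyperedge. They raise two questions about general pairs. Is there a
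structural condition that takes the place of acyclicity? And is the answer
still independent of the semiring? The papers~\cite{GM84,MB14} concern the
extension of one given collection. Zhang et al.~\cite{ZSZ13} give
sufficient conditions for two relaxations to be equivalent. The theory of
tree projections~\cite{SS93,GS17} tells when pairwise consistency of
ordinary relations over one hypergraph yields \emph{global} consistency
over another. We know of no earlier answer to either question for general
pairs.

Our main result is a dichotomy that covers all positive semirings. If $K$
has a non-zero element $a$ with $a+a=a$, then the extension property for
$K$-relations coincides with the one for ordinary relations, and it is
decidable. If $K$ has no such element, then the property is strictly
stronger, and it is undecidable. Thus Vorob'ev's theorem has no effective
analogue for pairs of hypergraphs, while the theorem of Beeri et al.\ has
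one. Undecidability holds even when $H$ consists of nine fixed three-element
hyperedges together with some pendant edges. Hyperedges with three elements
are necessary, because for graphs $H$ we give a decidable criterion that is
valid for every $K$.

We also characterize the extension property for probability distributions,
necessarily in a non-effective way. It holds if and only if there is one
countable mixture of iterated joins, with weights that do not depend on the
data, that extends every collection. In this sense the join operation
of~\cite{AK20} and averaging are the only constructions ever needed. There
are pairs for which the mixture has to be infinite.

We close this section with the ideas behind the proofs. The positive
results rest on an infinite acyclic structure that is an inverse limit of
finite consistent collections of probability distributions. To build it, we
apply the Tseitin construction~\cite{Tse68} in the form given
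in~\cite{AK20} to the \emph{values} of a collection instead of its
attributes, and we iterate. Removing cliques and chordless cycles by such
covers is an idea of Hodkinson and Otto~\cite{HO03} and of Hubi\v{c}ka,
Kone\v{c}n\'y, and Ne\v{s}et\v{r}il~\cite{HKN22}; for related finiteness
theorems see~\cite{HL00,Ros11,Ott12}. Every tuple in the limit has a finite
convex hull. For distributions, the law of this hull supplies the weights
of the mixture. For relations, finiteness of hulls makes the semijoin
algorithm terminate on the limit.

Undecidability is known for marginal problems on infinite
lattices~\cite{WN18}, and for the implication of conditional independence
statements~\cite{Li23}, which are non-linear. Here there are finitely many
attributes, and the only constraints are equalities of marginals. The main
step is to show that such equalities can force one distribution to be the
average of two others. Averages then let us give geometrically decreasing
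weights to the runs of a two-tape automaton, so that long runs cannot make
up for a missing short one. This last step is the one that fails when
$1+1=1$.

\section{Valued Relations and Their Extensions} \label{sec:prelim}

In this section we recall the framework of~\cite{AK20}, define the
extension property, and compare it across semirings.

\subsection{Definition of the Extension Property}

\paragraph{Positive Semirings and $K$-Relations}
A commutative semiring $K$ with $0\neq1$ is \emph{positive} if sums and
products of non-zero elements are non-zero. By an \emph{idempotent} of $K$
we always mean a non-zero $a$ with $a+a=a$. The Boolean semiring $\B$, the
tropical semirings, and all finite positive semirings have idempotents. We
call $K$ \emph{cancellative} if $a+c=b+c$ implies $a=b$. Cancellative
semirings, such as $\mathbb{N}$, $\Qp$, $\Rp$, and the polynomial semirings
over $\mathbb{N}$, have no idempotents.

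All attributes range over one countably infinite domain, in which we freely
encode finite objects. For a finite set $X$ of attributes, a
\emph{$K$-relation} over $X$ is a map $R$ from $X$-tuples to $K$ whose
\emph{support} $\{t:R(t)\neq0\}$ is finite. Its \emph{marginal} on
$Y\subseteq X$ is given by $R[Y](s)=\sum_{t[Y]=s}R(t)$. We write $R\equiv S$
if $aR=bS$ for some non-zero $a,b\in K$. Two $K$-relations $R(X)$ and $S(Y)$
are \emph{consistent} if $R[X\cap Y]\equiv S[X\cap Y]$. By Lemma~7
of~\cite{AK20}, this is equivalent to their being, up to $\equiv$,
marginals of one $K$-relation.

\paragraph{Hypergraphs and Extensions}
A \emph{hypergraph} is a finite family of non-empty finite sets of
attributes, called \emph{hyperedges}. Its \emph{vertices} are the attributes
that occur in them, and its \emph{faces} are the subsets of the hyperedges.
We write $H\leq G$ if $H$ and $G$ have the same vertices and every face of
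$H$ is a face of $G$. Such a pair has the \emph{extension property for
$K$-relations} if for every pairwise consistent collection $(R_X)_{X\in H}$
there is a pairwise consistent collection $(S_Y)_{Y\in G}$ with
$S_Y[X]\equiv R_X$ whenever $X\subseteq Y$. We write $\Ext(K)$ for the set
of all pairs $H\leq G$ with this property.

\begin{example}
Let $H$ be the cycle of length $n\geq4$, and let $G$ consist of the sets of
three consecutive vertices. For $n\geq5$, distinct hyperedges of $G$ meet in
faces of $H$, so joining consecutive relations gives an extension. For
$n=4$, two opposite triples of an extension could be joined into a witness
of global consistency. Hence, by~\cite{AK20}, the pair is in $\Ext(K)$
exactly when $n\geq5$.
\end{example}

\paragraph{Fractions and Models}
Throughout the paper, $F$ denotes the semiring of fractions $a/s$ of $K$,
where $s\neq0$, and where $a/s=b/t$ means that $uat=ubs$ for some $u\neq0$.
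It is positive, and its non-zero elements are invertible. We have $1+1=1$ in
$F$ if and only if $K$ has an idempotent, and $F$ is cancellative if $K$ is.
The non-negative rationals map homomorphically into $F$, and we use them as
elements of $F$.

An \emph{$F$-distribution} is an $F$-relation whose values add up to $1$.
Dividing by the sum of the values, and conversely clearing denominators,
identifies the $\equiv$-classes of non-empty $K$-relations with the
$F$-distributions, in a way that respects marginals. An \emph{$F$-model} of
$H$ is a family $\mu$ of $F$-distributions $\mu_X$, one for each face $X$,
with $\mu_X[Y]=\mu_Y$ for $Y\subseteq X$. In a pairwise consistent
collection, either all members are empty or none is. Therefore
$(H,G)\in\Ext(K)$ if and only if every $F$-model of $H$ is the restriction
of an $F$-model of $G$.

Products, conditional distributions, images under maps, and finite mixtures
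make sense over $F$, so we often describe an $F$-distribution by saying how
to sample it. In particular, if $R(X)$ and $S(Y)$ have the same marginal on
$X\cap Y$, then their \emph{join}~\cite{AK20} is obtained by sampling from
$R$, and then from $S$ conditioned on the values in $X\cap Y$. Its marginals
on $X$ and $Y$ are $R$ and $S$.

\subsection{Changing the Semiring}

For $a,b\in F$, write $a\leq b$ if $a+c=b$ for some $c\in F$. This preorder
is compatible with sums and products. We apply it entrywise to relations
and matrices.

\begin{lemma} \label{lem:order}
Suppose that $K$ has no idempotent. If $r,s\in\Qp$ and $r\leq s$ holds in
$F$, then $r\leq s$ holds in $\mathbb{Q}$.
\end{lemma}

\begin{proof}
Suppose that $r>s$ in $\mathbb{Q}$. By positivity $s\neq0$. All powers of
$r/s$ are at most $1$ in $F$, hence $2\leq1$ in $F$. So $1=1+e$, where
$e=1+z$ for some $z$. Dividing these two equations by $e$ gives
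$e^{-1}=e^{-1}+1$ and $1=e^{-1}+ze^{-1}$. Therefore
$1+1=(e^{-1}+1)+ze^{-1}=1$, a contradiction.
\end{proof}

\begin{lemma} \label{lem:noidem}
If $K$ has no idempotent, then $\Ext(K)\subseteq\Ext(\Qp)$. If $K$ is
cancellative, then $\Ext(K)=\Ext(\Qp)$. In particular,
$\Ext(\Rp)=\Ext(\Qp)$.
\end{lemma}

\begin{proof}
Let $(H,G)\in\Ext(K)$ and let $\mu$ be a rational model of $H$. An extension
of $\mu$ uses only values that occur in $\mu$, so the extensions are the
solutions $x$ of a finite system of linear equations. Suppose that it has no
solution in $\Qp$. By Farkas' Lemma, some non-negative rational combination
of the equations, possibly with their sides exchanged, reads
$\ell(x)+\ell'(x)+1=\ell(x)$, where $\ell$ and $\ell'$ are affine forms with
coefficients in $\Qp$. Take a solution $x$ in $F$ and put $a=\ell(x)$. Then
$a+k\leq a$ for every natural number $k$. All entries of $x$ are at most
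$1$, so $a\leq n$ for some natural number $n$. Thus $n+1\leq n$ in $F$,
contrary to Lemma~\ref{lem:order}.

Now let $K$ be cancellative. As in the double description method, we show
that every solution $x$ in $F$ of a finite homogeneous linear system with
rational coefficients is an $F$-linear combination of solutions in $\Qp$.
After cancellation, the first equation reads
$\sum_{i\in I}a_ix_i=\sum_{j\in J}b_jx_j$, with $I\cap J=\emptyset$ and
positive coefficients. Let $s$ be the common value of the two sides, and let
$e_k$ denote the unit vectors. Then
\[
x=\sum_{i\in I,\,j\in J}\frac{a_ix_i\,b_jx_j}{s}
\Big(\frac{e_i}{a_i}+\frac{e_j}{b_j}\Big)+\sum_{k\notin I\cup J}x_ke_k,
\]
where the first sum is omitted if $s=0$. So $x=Cy$, where $y$ has entries in
$F$ and the columns of $C$ are solutions in $\Qp$ of the first equation.
Substitute $Cy$ in the other equations and apply induction to $y$.

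It follows that every $F$-model of $H$ has the form $\sum_i\lambda_i\mu^i$,
with rational models $\mu^i$ and $\sum_i\lambda_i=1$. If $\nu^i$ extends
$\mu^i$ to $G$, then $\sum_i\lambda_i\nu^i$ is the required extension.
\end{proof}

\begin{lemma} \label{lem:idem}
If $K$ has an idempotent, then $\Ext(K)=\Ext(\B)$.
\end{lemma}

\begin{proof}
Here $\B$ is a subsemiring of $F$, and the supports of an $F$-model form a
$\B$-model. This gives $\Ext(K)\subseteq\Ext(\B)$.

Conversely, let $(H,G)\in\Ext(\B)$ and let $\mu$ be an $F$-model of $H$. The
non-zero elements of $F$ form a lattice-ordered group with supremum $+$, so
$F$ is a distributive lattice~\cite[Chapter~XIII]{Bir67}. The values of
$\mu$ and $0$ generate a finite sublattice. If $\lambda$ is a non-zero
join-irreducible element of it, then $\lambda$ is below a sum of its
elements only if it is below one of the summands. Hence the relations
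$\{t:\lambda\leq\mu_X(t)\}$ form a $\B$-model $\mu^\lambda$ of $H$. Every
element of a finite lattice is the supremum of the join-irreducible elements
below it, so $\mu=\sum_\lambda\lambda\mu^\lambda$. If $\nu^\lambda$ extends
$\mu^\lambda$, then $\sum_\lambda\lambda\nu^\lambda$ extends $\mu$.
\end{proof}

\section{Acyclic Structures and Their Joins} \label{sec:acyclic}

Even when $H$ is cyclic, copies of its hyperedges can be glued together in
an acyclic way. This section studies the resulting structures. We fix a
hypergraph $H$ with vertex set $V$.

\subsection{Hulls and Patterns}

\paragraph{Structures}
An \emph{$H$-structure} is a possibly infinite set $N$, in which every
element has a \emph{color} in $V$, together with a family of subsets called
\emph{cells}. This family contains the empty set and all singletons, and it
is closed under subsets. The elements of a cell have distinct colors, and
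these colors form a face of $H$, called the \emph{type} of the cell. Subsets
of $N$ are regarded as induced substructures. A \emph{homomorphism} is a
color-preserving map that takes cells to cells.

We call $N$ \emph{full} if, for all faces $X\subseteq X'$, every cell of type
$X$ is contained in a cell of type $X'$. The \emph{support} of a model $\mu$
is the finite full structure whose elements are the pairs $(A,d)$ with
$\mu_A(d)\neq0$, and whose cells are the tuples in the supports of the
$\mu_X$. In this way, $\B$-models are the same as finite full structures, up
to the names of the values.

Two distinct elements are \emph{adjacent} if they form a cell. An element is
\emph{simplicial} if its neighbors form a clique. An \emph{obstruction} is
either a chordless cycle of length at least four, or a set of at least three
elements that is not a cell although all its proper subsets are. A structure
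is \emph{acyclic} if it has no obstruction; equivalently, its adjacency graph
is chordal and every clique is a cell.

\paragraph{Hulls}
For $Y\subseteq V$, a \emph{$Y$-tuple in $N$} has one entry of each color in
$Y$. The \emph{hull} $\hull{a}$ of a tuple $a$ consists of its entries and of
all elements on chordless paths between them. We use the following theorem
of Farber and Jamison~\cite{FJ86}: in a finite chordal graph, every vertex
that is not simplicial lies on a chordless path between two simplicial
vertices.

\begin{lemma} \label{lem:hull}
Let $a$ be a tuple in an acyclic structure $N$. The following statements
hold:
\begin{enumerate} \itemsep=0pt
\item The hull $\hull{a}$ is finite.
\item Every finite set $B$ with $\hull{a}\subseteq B\subseteq N$ can be
reduced to $\hull{a}$ by repeatedly deleting an element that is simplicial
in what remains.
\end{enumerate}
\end{lemma}

\begin{proof}
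For~1, let $v$ be an inner element of a chordless path from $x$ to $y$. The
elements off the path, together with $v$, separate $x$ from $y$. Since paths
are finite, Zorn's Lemma gives a minimal separator inside this set, and it
must contain $v$. A minimal separator is a clique: two non-adjacent members
would lie on a chordless cycle through the components of $x$ and $y$. So it
has at most $|V|$ elements. It remains to recall the well-known fact that,
in any graph, there are finitely many minimal separators of $x$ and $y$ of
size at most $d$. If there is no path from $x$ to $y$, the only one is empty.
Otherwise, fix a path. Each separator in question contains an inner vertex
$z$ of this path, and the rest of it is a minimal separator of size at most
$d-1$ in the graph without $z$. The fact follows by induction on $d$.

For~2, delete simplicial elements that are not entries of $a$ for as long as
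possible. An inner element of a chordless path is not simplicial, so no
element of $\hull{a}$ is ever deleted. At the end all simplicial elements
are entries of $a$. By the theorem of Farber and Jamison, what remains is
contained in $\hull{a}$.
\end{proof}

We view $H$-structures as many-sorted first-order structures. There is a
sort for each color and, for each non-empty face $X$, a relation $R_X$ that
holds of the $X$-tuples whose entries form a cell. A \emph{conjunctive
formula} is one built from atoms $R_X$ by conjunction and existential
quantification. Such formulas are preserved by homomorphisms.

\begin{lemma} \label{lem:principal}
Let $a$ be a tuple in an acyclic structure $N$, and let $b$ be a tuple in a
full structure $N'$. If some homomorphism from $\hull{a}$ to $N'$ takes $a$
to $b$, then every conjunctive formula that holds of $a$ in $N$ holds of $b$
in $N'$.
\end{lemma}

\begin{proof}
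The formula holds of $a$ in some finite $B\supseteq\hull{a}$, so it is enough
to extend the homomorphism to $B$. Undo the deletions of
Lemma~\ref{lem:hull} one at a time. Each new element $v$ forms a cell $c$
with its neighbors. Since $N'$ is full, the image of $c\setminus\{v\}$ lies
in a cell of the same type as $c$, and this cell provides an image for $v$.
\end{proof}

\paragraph{Joins along Acyclic Structures}
Let $P$ be a finite acyclic structure and let $\mu$ be an $F$-model of $H$.
List $P$ as $v_1,\ldots,v_k$ so that $v_i$ is simplicial in
$\{v_1,\ldots,v_i\}$, and let $c_i$ be the cell formed by $v_i$ and its
earlier neighbors. Treat the elements of $P$ as attributes, and put a copy
$\mu_c$ of $\mu_X$ on every cell $c$ of type $X$. The iterated join of
$\mu_{c_1},\ldots,\mu_{c_k}$ is the distribution
\begin{equation} \label{eq:join}
\mu^P(t)=\prod_{i=1}^k
\frac{\mu_{c_i}(t[c_i])}{\mu_{c_i\setminus\{v_i\}}(t[c_i\setminus\{v_i\}])},
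\end{equation}
where the value is $0$ if $\mu_c(t[c])=0$ for some cell $c$. It does not
depend on the listing. Indeed, the net exponent in~\eqref{eq:join} of the
factor of a non-empty cell $c$ is $\sum_{c'\supseteq c}(-1)^{|c'\setminus
c|}$, summed over the cells $c'$ of $P$. This is because adding $v_i$
changes the sum by $1$ for $c=c_i$, by $-1$ for $c=c_i\setminus\{v_i\}$, and
by $0$ for all other $c$.

A \emph{$Y$-pattern} $p$ is the isomorphism type of a pair $(P,a)$, where $P$
is a finite acyclic structure and $a$ is a $Y$-tuple with $\hull{a}=P$. There
are countably many. Let $\mu^p$ be the marginal of $\mu^P$ on the entries of
$a$, viewed as a distribution over $Y$. For $Y'\subseteq Y$, let $p[Y']$ be
the pattern of $(\hull{a[Y']},a[Y'])$. If $X$ is a face of $H$, then the
\emph{trivial} $X$-pattern is the one in which the entries of $a$ form a
cell; for it, $\mu^p=\mu_X$. The next lemma is a form of the collapsibility
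of decomposable models in statistics~\cite{AE83}.

\begin{lemma} \label{lem:collapse}
For every $F$-model $\mu$, every $Y$-pattern $p$, and every
$Y'\subseteq Y$, we have $\mu^p[Y']=\mu^{p[Y']}$.
\end{lemma}

\begin{proof}
A simplicial element $v$ of $P$ can be listed last, which shows that the
marginal of $\mu^P$ on $P\setminus\{v\}$ is $\mu^{P\setminus\{v\}}$. Now apply
Part~2 of Lemma~\ref{lem:hull} to the tuple $a[Y']$ in $P$.
\end{proof}

\subsection{An Acyclic Limit of Finite Models}

Let $N_0\leftarrow N_1\leftarrow\cdots$ be homomorphisms between finite
structures. The elements of their \emph{inverse limit} are the sequences
$(v_n)$ in which $v_n\in N_n$ is the image of $v_{n+1}$. A set of such
sequences with distinct colors is a cell if its projection to every $N_n$ is
a cell. The inverse limit is a compact metrizable space in which the
relations $R_X$ are closed.

\begin{lemma} \label{lem:limit}
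There are rational models $\mu^0,\mu^1,\ldots$ of $H$ with supports
$N_0,N_1,\ldots$, and homomorphisms $N_{n+1}\to N_n$ that take $\mu^{n+1}$ to
$\mu^n$, such that the inverse limit $\Lambda$ is full and acyclic.
\end{lemma}

\begin{proof}
Let $\mu^0$ give every attribute a constant value. Suppose that $\mu^n$ has
been defined, and let $W$ be an obstruction in $N_n$. Every element of $W$
lies in the same number $d\geq2$ of maximal cells of $W$; here $d=2$ for a
cycle and $d=|W|-1$ otherwise. Label one maximal cell of $W$ by $1$ and the
others by $0$. For each cell $c$ of $N_n$, define a distribution $\tau^W_c$
on the maps from $c\cap W$ to $\mathbb{Z}_d$. If $c\cap W$ is a maximal cell
of $W$, then $\tau^W_c$ is uniform on the maps whose values add up to its
label. Otherwise it is uniform on all maps. For $c'\subseteq c$, the
restriction of $\tau^W_c$ to $c'\cap W$ is $\tau^W_{c'}$.

To sample $\mu^{n+1}_X$, first sample a cell $c$ from $\mu^n_X$. Then sample
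independently from $\tau^W_c$ for each obstruction $W$, and append to each
element of $c$ the numbers that it received. This is a model of $H$, and
erasing the numbers is a homomorphism that takes it to $\mu^n$. No
obstruction $W$ of $N_n$ has a \emph{lift}, that is, a homomorphism
$W\to N_{n+1}$ that is undone by erasing. Indeed, a lift would give a map
$W\to\mathbb{Z}_d$ that has the prescribed sum on every maximal cell, and
adding these equations would give $0=1$ in $\mathbb{Z}_d$.

Suppose that $\Lambda$ has an obstruction $W$. If two elements are distinct,
or a set is not a cell, then the same is true of its projections to all
sufficiently late $N_n$. So, for large $n$, the projection maps $W$
isomorphically onto an obstruction of $N_n$. The projection of $W$ to
$N_{n+1}$ then gives a lift of it, a contradiction. Finally, $\Lambda$ is
full by K\H{o}nig's Lemma, because every $N_n$ is finite and full.
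\end{proof}

\section{Characterizations of the Extension Property} \label{sec:char}

We now use the limit $\Lambda$ to characterize the extension property for
probability distributions and to decide it for ordinary relations. We then
treat the case in which $H$ is a graph.

\subsection{Extension of Probability Distributions}

A \emph{join plan} for $(H,G)$ assigns to every face $Y$ of $G$ a probability
distribution $w_Y$ on the $Y$-patterns, possibly with infinite support,
subject to two conditions:
\begin{enumerate} \itemsep=0pt
\item For $Y'\subseteq Y$, the image of $w_Y$ under $p\mapsto p[Y']$ is
$w_{Y'}$.
\item For every face $X$ of $H$, the distribution $w_X$ is concentrated on
the trivial pattern.
\end{enumerate}
Like acyclicity, this notion refers only to the hypergraphs.

\begin{theorem} \label{thm:plan}
Let $H\leq G$. The following statements are equivalent:
\begin{enumerate} \itemsep=0pt
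\item[(a)] $(H,G)\in\Ext(\Rp)$.
\item[(b)] $(H,G)$ has a join plan.
\end{enumerate}
Moreover, if $w$ is a join plan, then every $\Rp$-model $\mu$ of $H$ is
extended by $\nu_Y=\sum_pw_Y(p)\,\mu^p$.
\end{theorem}

\begin{proof}
Let $w$ be a join plan. All the $\mu^p$ use only values that occur in $\mu$,
so $\nu_Y$ has finite support. By Lemma~\ref{lem:collapse} and the first
condition, $\nu$ is a model of $G$. By the second condition it extends $\mu$.

Assume~(a), and take the models $\mu^n$ of Lemma~\ref{lem:limit}. The
extensions of $\mu^n$ to $G$ form a non-empty compact set. The homomorphism
$N_{n+1}\to N_n$ induces a continuous map from the extensions of $\mu^{n+1}$
to those of $\mu^n$. Hence we can choose extensions $\nu^n$ so that each is
the image of the next. By Kolmogorov's extension theorem, they determine a
Borel probability measure $\nu^\infty_Y$ on the $Y$-tuples in $\Lambda$, for
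each face $Y$ of $G$. These measures are compatible with projections. If $X$
is a face of $H$, then $\nu^\infty_X$ is concentrated on $R_X$.

By Lemma~\ref{lem:hull}, every $Y$-tuple $a$ in $\Lambda$ has a pattern,
namely the type of $(\hull{a},a)$. We check that this is a Borel function of
$a$. For a $Y$-pattern $q$, represented by $(P,b)$, let $E_q$ be the set of
all $a$ such that some embedding of $P$ into $\Lambda$ as an induced
substructure takes $b$ to $a$. The embeddings form the intersection of a
closed set and an open set in the compact metrizable space $\Lambda^P$. So
$E_q$ is a countable union of compact sets. The image of such an embedding
lies in $\hull{a}$. Thus $a$ has pattern $p$ if and only if $a\in E_p$ and
$a\notin E_q$ for all patterns $q$ with more elements than $p$.

Let $w_Y$ be the law of the pattern of $a$ under $\nu^\infty_Y$. If $a$ has
pattern $p$, then $a[Y']$ has pattern $p[Y']$, because all chordless paths
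between entries of $a[Y']$ lie in $\hull{a}$. Tuples in $R_X$ have the
trivial pattern. Therefore $w$ is a join plan.
\end{proof}

\subsection{Extension of Ordinary Relations}

For a face $Y$ of $G$, let $x_Y$ be a tuple of variables, one of each color
in $Y$. The following conjunctive formulas describe the rounds of the usual
semijoin algorithm:
\[
\varphi^0_Y(x_Y)=\bigwedge_{X\subseteq Y}R_X(x_X),\qquad
\varphi^{t+1}_Y(x_Y)=\bigwedge_{Y'}\exists x_{Y'\setminus Y}\,
\varphi^t_{Y'}(x_{Y'}).
\]
Here $X$ ranges over non-empty faces of $H$, and $Y'$ ranges over all faces
of $G$, including $Y$. Let $\sigma_t$ be the sentence saying that $R_X$
implies $\varphi^t_X$ for every non-empty face $X$ of $H$.

A finite full structure extends to a $\B$-model of $G$ if and only if it
satisfies every $\sigma_t$. Indeed, by induction on $t$, the tuples of any
extension satisfy the formulas $\varphi^t_Y$. Conversely, the relations
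defined by the $\varphi^t_Y$ decrease with $t$, so in a finite structure they
stabilize. The stable relations agree under projection, and they extend the
$R_X$ if all $\sigma_t$ hold.

\begin{lemma} \label{lem:boolean}
Let $H\leq G$. The following statements are equivalent:
\begin{enumerate} \itemsep=0pt
\item[(a)] $(H,G)\in\Ext(K)$ for some positive semiring $K$.
\item[(b)] For all $t$ and all non-empty faces $X$ of $H$, some tuple in
$\Lambda$ satisfies $\varphi^t_X$.
\item[(c)] Every full $H$-structure satisfies every $\sigma_t$.
\item[(d)] $(H,G)\in\Ext(\B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume~(a). Read the model $\mu^n$ of Lemma~\ref{lem:limit} in $F$, extend it
to $G$, and take supports. This shows that $N_n$ satisfies every $\sigma_t$.
Write $\varphi^t_X$ in prenex form. The satisfying assignments in $N_n$ of
its quantifier-free part form a non-empty finite set, and these sets form an
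inverse system. K\H{o}nig's Lemma gives~(b).

Assume~(b). The entries of a tuple that satisfies $\varphi^t_X$ form a cell,
and this cell is its hull. So Lemma~\ref{lem:principal} gives~(c). We saw
above that (c) implies (d), and (d) trivially implies~(a).
\end{proof}

\begin{theorem} \label{thm:decidable}
The set $\Ext(\B)$ is decidable.
\end{theorem}

\begin{proof}
The full acyclic $H$-structures are the models of a set $\mathcal{T}$ of
first-order sentences, with one sentence for each size of obstruction, that
can be listed effectively from $H$. We claim that, for some $t$,
\begin{equation} \label{eq:stable}
\mathcal{T}\models\forall x_Y\,(\varphi^t_Y\to\varphi^{t+1}_Y)
\quad\text{for all faces $Y$ of $G$.}
\end{equation}
Fix $Y$. Let $\Theta$ be the set of conjunctive formulas $\theta(x_Y)$ that
imply every $\varphi^s_Y$ in the models of $\mathcal{T}$. Suppose that a
tuple $a$ in a model of $\mathcal{T}$ satisfies every $\varphi^s_Y$. Since
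$\hull{a}$ is finite, there is a conjunctive formula saying that some
homomorphism from $\hull{a}$ takes $a$ to $x_Y$. This formula holds of $a$,
and it belongs to $\Theta$ by Lemma~\ref{lem:principal}. Therefore
\[
\mathcal{T}\cup\{\varphi^s_Y:s\geq0\}\cup\{\neg\theta:\theta\in\Theta\}
\]
is unsatisfiable. By compactness, some $\varphi^t_Y$ implies a finite
disjunction of members of $\Theta$ in the models of $\mathcal{T}$, and hence
implies every $\varphi^s_Y$ there. Taking the largest of these $t$ over all
$Y$ proves the claim.

The algorithm runs two searches in parallel. The first looks for a
$\B$-model of $H$ that does not extend to $G$. It succeeds exactly when
$(H,G)\notin\Ext(\B)$. The second looks for a number $t$ and for proofs from
$\mathcal{T}$ of $\sigma_t$ and of the sentences in~\eqref{eq:stable}. If
$(H,G)\in\Ext(\B)$, then it succeeds, by the claim,
Lemma~\ref{lem:boolean}(c), and the completeness theorem. Conversely, if it
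succeeds, then in $\Lambda$ each $\varphi^s_Y$ with $s\geq t$ is equivalent
to $\varphi^t_Y$. So $\Lambda$ satisfies every $\sigma_s$, and
Lemma~\ref{lem:boolean}(b) holds.
\end{proof}

\subsection{Extension from Graphs}

Suppose that the hyperedges of $H$ have at most two elements. A walk in $H$
is \emph{reduced} if it never follows an edge by its reverse. Every walk has
a unique reduction, obtained by cancelling such pairs. Define the
\emph{forced walks} inductively. Walks of length $0$ or $1$ are forced. If a
walk from $A$ to $B$ and a walk from $B$ to $C$ are forced, and $\{A,B,C\}$
is a face of $G$, then the reduction of their concatenation is forced. The
reverse of a forced walk is again forced.

\begin{proposition} \label{prop:graph}
Let $K$ be a positive semiring, and let $H\leq G$, where the hyperedges of
$H$ have at most two elements. The following statements are equivalent:
\begin{enumerate} \itemsep=0pt
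\item[(a)] $(H,G)\in\Ext(K)$.
\item[(b)] For all vertices $A$ and $B$, there is at most one forced walk
from $A$ to $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\alpha\neq\beta$ are forced walks from $A$ to $B$. They spell
distinct elements of the free group on the edges of $H$, oriented
arbitrarily. Free groups are residually finite, so their images $h_\alpha$
and $h_\beta$ in some finite quotient $\Gamma$ are distinct. Give each vertex
the uniform distribution on $\Gamma$, and each oriented edge $e$ the uniform
distribution on the pairs $(x,xh_e)$. In any extension to $G$, by induction
on the definition of forced walks, every tuple $t$ in the support over
$\{A,B\}$ satisfies both $t(B)=t(A)h_\alpha$ and $t(B)=t(A)h_\beta$. So there
is no extension.

Assume~(b), and let $Y$ be a face of $G$. Being connected by a forced walk is
an equivalence relation on $Y$. In each class choose a vertex $A$, and lift
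the forced walks from $A$ to the members of the class to the universal
covering tree of the component of $A$, all from one starting point. The path
between the endpoints over $B$ and $C$ projects to the forced walk from $B$
to $C$. So the subtree spanned by the endpoints does not depend on these
choices, up to isomorphism. The disjoint union of these subtrees is a
$Y$-pattern $p_Y$. We have $p_Y[Y']=p_{Y'}$ for $Y'\subseteq Y$, and $p_X$ is
trivial for every face $X$ of $H$. By Lemma~\ref{lem:collapse}, the
distributions $\mu^{p_Y}$ extend any given $F$-model $\mu$.
\end{proof}

\section{Undecidability of the Extension Property} \label{sec:undec}

The reduction has three steps. We first encode systems of equations between
marginals by pairs of hypergraphs. We then show that such systems can express
averages. Finally, we use averages to encode automata.

\subsection{Systems of Equations between Marginals}

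A \emph{system} over a hypergraph $H_*$ has finitely many \emph{unknowns}.
Each unknown $S$ has its own finite set $X_S$ of new attributes, and each of
these has a \emph{color}, which is a vertex of $H_*$. Several attributes of
$S$ may have the same color. For each face $X$ of $H_*$ there is also a
\emph{constant} $\mu_X$, whose attributes are the members of $X$, each with
itself as color. A \emph{term} is an expression $S[u_1\ldots u_k]$, where $S$
is an unknown or a constant and the $u_i$ are attributes of $S$, possibly
repeated. It denotes the distribution under $S$ of this list of values. The
system consists of finitely many equations $\alpha=\beta$ between terms with
the same list of colors.

A \emph{solution} over an $F$-model $\mu$ of $H_*$ assigns $F$-distributions
to the unknowns so that the equations hold, and so that every attribute of
color $A$ has marginal $\mu_A$. The system is \emph{$F$-valid} if it has a
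solution over every $F$-model of $H_*$. Two attributes $u,v$ of $S$, with
distinct colors $A,B$, are \emph{tied} by the equation
$S[uv]=\mu_{\{A,B\}}[AB]$.

\begin{lemma} \label{lem:pure}
From a system $\Psi$ over $H_*$ one can compute a pair $H\leq G$ such that,
for every positive semiring $K$, the system $\Psi$ is $F$-valid if and only
if $(H,G)\in\Ext(K)$. The hypergraph $H$ is obtained from $H_*$ by attaching
pendant edges.
\end{lemma}

\begin{proof}
Let a bare unknown stand for the term that lists each of its attributes
once. Replace each constant $\mu_X$ by a new unknown $T$, and add the
equation $T=\mu_X$. Replace every other equation $\alpha=\beta$ by
$\alpha=T$, $T=T'$, and $\beta=T'$, with new unknowns $T$ and $T'$. These
changes do not affect validity. Now every equation has the form $T=\mu_X$ or
$S[u_1\ldots u_k]=T$ with $S\neq T$, and no two equations involve the same
two unknowns.

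To obtain $H$, attach to $H_*$ an edge $\{u,A\}$ for every attribute $u$ of
an unknown, where $A$ is the color of $u$. The hyperedges of $G$ are those of
$H$ together with the following.
\begin{enumerate} \itemsep=0pt
\item For each equation $S[u_1\ldots u_k]=T$, the set $X_S\cup X_T$.
\item For each such equation and each $i$, the set $\{u_i,A_i,v_i\}$, where
$v_i$ is the $i$-th attribute of $T$ and $A_i$ is the color of $u_i$ and
$v_i$.
\item For each equation $T=\mu_X$, the set $X_T\cup X$.
\end{enumerate}

Suppose that $(H,G)\in\Ext(K)$, and let $\mu$ be a model of $H_*$. Extend it
to $H$ by making each $u$ equal to its color, and then extend it to $G$. On
the supports of the hyperedges of the second kind we have $u_i=A_i=v_i$.
Hence $u_i=v_i$ on the supports of the hyperedges of the first kind. In those
of the third kind, each attribute of $T$ equals its color. So the
distributions on the sets $X_S$ form a solution.

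Conversely, suppose that $\Psi$ is $F$-valid, and let $\nu$ be a model of
$H$. An \emph{$A$-record} is a tuple over $A$ and the pendant vertices at
$A$. For a face $X$ of $H_*$, join $\nu_X$ with the distributions on all
pendant edges at members of $X$. Regard the result as a distribution $\mu_X$
over $X$ in which the value of $A$ is an $A$-record. Then $\mu$ is a model of
$H_*$. Take a solution of $\Psi$ over $\mu$. Keep $\nu$ on the hyperedges of
$H$, and define distributions on the three other kinds as follows.
\begin{enumerate} \itemsep=0pt
\item Sample records $(r_u)_{u\in X_S}$ from $S$, put $r_{v_i}=r_{u_i}$, and
give each $z\in X_S\cup X_T$ the value $r_z(z)$.
\item Sample a record from $\mu_{A_i}$, and read off its entries at
$u_i,A_i,v_i$.
\item Sample records $(r_A)_{A\in X}$ from $\mu_X$. Read from $r_A$ the
values of $A$ and of the attribute of $T$ with color $A$.
\end{enumerate}
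Two distinct hyperedges of $G$ meet in a face of $H$, or in a subset of one
set $X_S$, or in a pair $\{u_i,v_i\}$ shared by two hyperedges that come from
the same equation. On a face of $H$, both marginals are given by $\nu$. On
$X_S$, both are the law of $(r_z(z))_{z\in X_S}$ under $S$. On $\{u_i,v_i\}$,
both are the law of these two entries of one record sampled from
$\mu_{A_i}$. So we have extended $\nu$ to $G$.
\end{proof}

\paragraph{Expressing Averages}
Let $H_0$ be the graph whose six edges form the two triangles $AB_0C_0$ and
$AB_1C_1$. A term over $H_0$ is \emph{ternary} if it lists three attributes,
all of color $A$. A \emph{system with averages} is a system over $H_0$ that
may also contain equations $\alpha=\frac12(\beta+\gamma)$ between ternary
terms. Let $H_1$ have three more vertices $Z_0,Z_1,Z_2$ and the nine
hyperedges
\[
X\cup\{Z_0\}\ \ (X\in H_0),\qquad
\{A,Z_0,Z_1\},\qquad\{A,Z_1,Z_2\},\qquad\{A,Z_2,Z_0\}.
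\]
The next proof uses the last three hyperedges to express a disjunction of
two equalities. In a suitable model, a trip around $Z_0,Z_1,Z_2,Z_0$ changes
the value of $Z_0$, while two different values of $Z_0$ are compatible with
at most one value of $A$.

\begin{lemma} \label{lem:average}
From a system with averages $\Psi$ one can compute a system $\Psi^+$ over
$H_1$, without averages, such that for every positive semiring $K$ the
system $\Psi$ is $F$-valid if and only if $\Psi^+$ is.
\end{lemma}

\begin{proof}
Give each unknown a new attribute $o$ of color $Z_0$, tied to each of its old
attributes. For a term $\alpha$ formed from an unknown, let $\alpha^+$ list
$o$ first and then the attributes of $\alpha$. For a term formed from
$\mu_X$, use $\mu_{X\cup\{Z_0\}}$ and list $Z_0$ first. Replace each equation
$\alpha=\beta$ by $\alpha^+=\beta^+$.

Replace each equation $\alpha=\frac12(\beta+\gamma)$ as follows. Introduce an
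unknown $W$ with an attribute $o$ of color $Z_0$ and attributes
$x_1,\ldots,x_6,y_1,\ldots,y_6$ of color $A$, and require
\begin{equation} \label{eq:halves}
W[ox_1x_2x_3]=\beta^+,\quad W[ox_4x_5x_6]=\gamma^+,\quad
W[oy_1y_2y_3]=W[oy_4y_5y_6]=\alpha^+.
\end{equation}
For $j\in\{1,\ldots,6\}$, let $j^*$ be $j+3$ or $j-3$, whichever lies in this
range. For each of the $36$ pairs $(i,j)$, give $W$ four more attributes
$p,q,r,s$, of colors $Z_0,Z_1,Z_2,Z_0$, and tie the seven pairs
\begin{equation} \label{eq:ties}
(p,q),\quad(q,r),\quad(r,s),\qquad(p,x_i),\quad(p,y_i),\qquad
(s,x_{j^*}),\quad(s,y_j).
\end{equation}
This defines $\Psi^+$.

Suppose that $\Psi$ is $F$-valid, and let $\mu$ be a model of $H_1$.
Conditioning on a value of $Z_0$ gives a model of $H_0$; choose a solution of
$\Psi$ over each of these models. For an old unknown, sample $o$ from
$\mu_{Z_0}$, and then sample from the solution chosen for $o$. For $W$, sample
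$o$ in the same way, and then sample the two halves of $x$ independently from
$\beta$ and $\gamma$ in the solution chosen for $o$. Each pair $(o,x_i)$ is
now distributed as a tie requires. Continue in one of two ways, each with
weight $\frac12$.
\begin{itemize} \itemsep=0pt
\item Put $y=x$. For each $(i,j)$ put $s=o$, and join successively with the
distributions of the last three hyperedges of $H_1$, placed on $(x_i,r,s)$,
$(x_i,q,r)$, and $(x_i,p,q)$.
\item Put $y_j=x_{j^*}$ for all $j$. For each $(i,j)$ put $p=o$, and join
successively with the same three distributions, placed on $(y_j,p,q)$,
$(y_j,q,r)$, and $(y_j,r,s)$.
\end{itemize}
All the ties~\eqref{eq:ties} hold in each of the two cases. In the mixture,
each half of $y$ has, jointly with $o$, the distribution
$\frac12(\beta^++\gamma^+)=\alpha^+$. So this is a solution of $\Psi^+$.

Conversely, suppose that $\Psi^+$ is $F$-valid. Let $\mu$ be a model of $H_0$,
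with all its values in a finite set $D$. For a vertex $z$ of the cube
$\{0,1\}^D$ and for $d\in D$, let $z^d$ be $z$ with coordinate $d$ flipped. We
call $\{z,z^d\}$ an edge of \emph{direction} $d$. We define a model of $H_1$
in which $Z_0,Z_1,Z_2$ take vertices of the cube as values, and the other
attributes take edges. In each hyperedge, first sample $z$ uniformly. For
$X\cup\{Z_0\}$, sample $t$ from $\mu_X$, put $Z_0=z$, and give each $B\in X$
the value $\{z,z^{t(B)}\}$. For the last three hyperedges, sample $d$ from
$\mu_A$, put $A=\{z,z^d\}$, and put, respectively,
\[
(Z_0,Z_1)=(z,z),\qquad(Z_1,Z_2)=(z,z),\qquad(Z_2,Z_0)=(z,z^d).
\]
These distributions are pairwise consistent. Indeed, each of the last three
hyperedges meets every other hyperedge within some $\{A,Z_k\}$, and $Z_k$ is
always a uniformly chosen end of the edge $A$.

Take a solution of $\Psi^+$ over this model, and consider a tuple in the
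support of $W$. By~\eqref{eq:halves}, the vertex $o$ is an end of every $x_i$
and every $y_i$. For each $(i,j)$, the ties~\eqref{eq:ties} give $p=q=r\neq
s$. They also show that $p$ is an end of $x_i$ and $y_i$, and that $s$ is an
end of $x_{j^*}$ and $y_j$. At least one of $p$ and $s$ differs from $o$, and
an edge is determined by its two ends. Hence
\[
y_i=x_i\quad\text{or}\quad y_j=x_{j^*}\qquad\text{for all $i$ and $j$.}
\]
So either $y=x$, or $y$ is $x$ with its halves exchanged. Summing over the
support of $W$ gives $\alpha^++\alpha^+=\beta^++\gamma^+$. Now drop the
attribute $o$ from the old unknowns, and replace every edge of the cube by
its direction. The result is a solution of $\Psi$ over $\mu$.
\end{proof}

\subsection{Encoding Two-Tape Automata}

For a pair $w=(u,v)$ of binary words, let $|w|=|u|+|v|$. Pairs are multiplied
by concatenating both components. A \emph{move} is one of the four pairs $g$
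with $|g|=1$. A \emph{two-tape automaton} is a nondeterministic finite
automaton whose transitions $(p,g,q)$ are labeled by moves. It
\emph{accepts} $w$ if the labels on some path from an initial state to a
final state multiply to $w$. It is \emph{universal} if it accepts all pairs.
Fischer and Rosenberg~\cite{FR68} showed that universality is undecidable.
The proof in \cite[Section~III.8]{Ber79} turns an instance of Post's
Correspondence Problem into an automaton that is universal exactly when the
instance has no solution, so universality is $\Pi^0_1$-hard.

We allow several initial states and repeated transitions. We may then assume
that there is a single final state $f$, and that every state has exactly $m$
incoming transitions, where $m$ is a power of two. For the latter, add a
non-initial state with $m$ loops, and add transitions out of it as needed.

\paragraph{Matrices of a Model}
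Let $\mu$ be an $F$-model of $H_0$, let $\pi=\mu_A$, and let $D$ be the
support of $\pi$. For $e\in\{0,1\}$, let $P_e$ be the $D\times D$ matrix of
the following process: from a value of $A$ sample $B_e$, from $B_e$ sample
$C_e$, and from $C_e$ sample a new value of $A$. Its rows add up to $1$, and
$\pi P_e=\pi$. For a word $u$, let $P_u$ be the corresponding product. For
$w=(u,v)$, let $Q_w=\mathrm{Id}\otimes P_u\otimes P_v$. We view the values of
ternary terms as row vectors indexed by $D^3$. Then $Q_{ww'}=Q_wQ_{w'}$, and
multiplication by $Q_w$ preserves the property that all three one-attribute
marginals are $\pi$.

\paragraph{Three Abbreviations}
Below, $\alpha$ and $\beta$ are ternary terms, and every use of an
abbreviation introduces new unknowns. First, by repeated averaging, we have a
term for any convex combination of ternary terms with dyadic rational
coefficients.

Second, let $g$ be the move that reads $e$ on the first tape. Introduce an
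unknown $T$ with attributes $x,y,z,b,c,y'$ of colors $A,A,A,B_e,C_e,A$.
Require $T[xyz]=\alpha$, tie $(y,b)$, $(b,c)$, and $(c,y')$, and write
$\alpha\cdot g$ for $T[xy'z]$. For a move on the second tape, treat $z$ in
the same way. Over every model, three joins satisfy these equations with
$\alpha\cdot g=\alpha Q_g$. If the six edge distributions of the model are
supported on graphs of bijections, then $\alpha\cdot g=\alpha Q_g$ holds in
\emph{every} solution.

Third, for a dyadic rational $0<\varepsilon\leq\frac12$, write
$\alpha\preceq_\varepsilon\beta$ for the equation
$\beta=\varepsilon\alpha+(1-\varepsilon)T$, where $T$ is a new ternary
unknown. This equation implies $\varepsilon\alpha\leq\beta$, and it can be
satisfied whenever $2\varepsilon\alpha\leq\beta$. To see the latter, let
$\beta=2\varepsilon\alpha+\rho$ and put $T=(\rho+\beta)/(2-2\varepsilon)$. The
equation then holds. If $\rho_i$ is a one-attribute marginal of $\rho$, then
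\[
\rho_i+\pi=(\rho_i+2\varepsilon\pi)+(1-2\varepsilon)\pi=(2-2\varepsilon)\pi,
\]
so $T$ has the required marginals. Note that no cancellation was used.

\paragraph{The System of an Automaton}
Let $I=\mu_A[AAA]$. For $e\in\{0,1\}$, let $J_e=I\cdot g$, where $g$ reads $e$
on the first tape. Put $\iota(q)=1$ if the state $q$ is initial, and
$\iota(q)=0$ otherwise. Put $\varepsilon=1/(256m)$. The system of the
automaton has a ternary unknown $M$, a ternary unknown $S_q$ for each state,
and the constraints
\begin{align}
&S_q\preceq_{1/4}\tfrac78J_{\iota(q)}+\tfrac1{8m}\textstyle\sum_{(p,g,q)}
S_p\cdot g&&\text{for every state $q$,}\label{eq:runs}\\
&J_1\preceq_\varepsilon M,\qquad M\cdot g\preceq_\varepsilon M,\qquad
M\preceq_\varepsilon S_f&&\text{for every move $g$.}\label{eq:all}
\end{align}
The sum is over the transitions into $q$. Informally, \eqref{eq:all} makes
$S_f$ give some weight to every pair of words, while~\eqref{eq:runs} lets it
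give weight only to accepted pairs. The term $J_0$ only fills up the total
mass.

\begin{lemma} \label{lem:reject}
If $K$ has no idempotent and the automaton is not universal, then its system
is not $F$-valid.
\end{lemma}

\begin{proof}
Let $w=(u,v)$ be a rejected pair. Choose $n>|w|$ with
$2^{-n}<\varepsilon^{|w|+2}$. Choose a finite group $\Gamma$ with elements
$h_0,h_1$ such that the products $h_y$, for the binary words $y$ of length at
most $n$, are all distinct. Such a group exists because free groups are
residually finite. Let the edges $AB_e$ and $B_eC_e$ be uniform on the pairs
$(x,x)$, and let $C_eA$ be uniform on the pairs $(x,xh_e)$, where
$x\in\Gamma$. Suppose that the system has a solution over this model. In it,
$\alpha\cdot g=\alpha Q_g$ always holds.

Let $E=\{(x,xh_{1u},xh_v):x\in\Gamma\}$. The distribution $J_1Q_w$ is
concentrated on $E$. From~\eqref{eq:all} we get
$\varepsilon^{|w|+2}J_1Q_w\leq S_f$, so $\varepsilon^{|w|+2}\leq S_f(E)$.

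From~\eqref{eq:runs} we get
$S_q\leq4J_{\iota(q)}+\frac1{2m}\sum_{(p,g,q)}S_pQ_g$. Applying this $n$ times
gives
\[
S_f\leq\sum_{k<n}\ \sum_{\text{length }k}\frac{4}{(2m)^k}J_{\iota(q)}Q_{w'}
\;+\sum_{\text{length }n}\frac1{(2m)^n}S_qQ_{w'}.
\]
Here the inner sums range over the paths of the stated length that end in
$f$, with $q$ the first state of the path and $w'$ its label. By the choice
of $\Gamma$, a term $J_{\iota(q)}Q_{w'}$ vanishes on $E$ unless $q$ is initial
and $w'=w$. This never happens, because $w$ is rejected. The last sum has
$m^n$ terms, so $S_f(E)\leq2^{-n}$. Thus $\varepsilon^{|w|+2}\leq2^{-n}$ in
$F$, contrary to Lemma~\ref{lem:order}.
\end{proof}

Over the reals, the converse could be proved by summing geometric series.
Infinite sums are not available in $F$, so we truncate them with the help of
the next lemma.

\begin{lemma} \label{lem:walks}
If $Q$ is an $s\times s$ matrix over $F$ whose rows add up to $1$, then
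$Q^n\leq(n+1)^s\sum_{k<s}Q^k$ for all $n$.
\end{lemma}

\begin{proof}
The entry $Q^n(x,y)$ is the total weight of the walks of length $n$ from $x$
to $y$. Cut such a walk at its last visit to $x$, take one step, and repeat
with the rest. This decomposes it into a path through distinct indices
$x=v_0,\ldots,v_k=y$ and a closed walk at each $v_i$. For a fixed path, there
are at most $(n+1)^s$ choices for the lengths of the closed walks. The closed
walks of a given length $\ell$ at $v_i$ have total weight
$Q^\ell(v_i,v_i)\leq1$. Summing over the paths gives the bound.
\end{proof}

\begin{lemma} \label{lem:accept}
If the automaton is universal, then its system is $F$-valid for every
positive semiring $K$.
\end{lemma}

\begin{proof}
Fix an $F$-model of $H_0$, and always realize $\alpha\cdot g$ as
$\alpha Q_g$. Let $Q=\frac14\sum_gQ_g$, $s=|D|^3$, and $\delta=1/(16m)$.
Choose $L\geq s$ so large that $\delta^{L+1-s}(L+2)^s\leq1$.

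Define $S^0_q=J_{\iota(q)}$ and
$S^{n+1}_q=\frac78J_{\iota(q)}+\frac1{8m}\sum_{(p,g,q)}S^n_pQ_g$. We have
$S^0_q\leq2S^1_q$, and hence $S^n_q\leq2S^{n+1}_q$ for all $n$ by induction.
So $S_q=S^L_q$ satisfies~\eqref{eq:runs}. We also have
$J_{\iota(q)}\leq2S^n_q$ for all $n$. Every pair $w$ with $|w|=n\leq L$ has an
accepting path, whose length is $n$, and following it gives
$J_1Q_w\leq2(8m)^nS_f$. Since $Q^n$ is an average of such matrices $Q_w$,
\begin{equation} \label{eq:dominate}
J_1Q^n\leq2(8m)^nS_f\qquad\text{for all $n\leq L$.}
\end{equation}

Let $M'=\sum_{n\leq L}\delta^nJ_1Q^n$. Its total weight is a rational number
$c$ between $1$ and $2$. Put $M=M'/c$. Then $J_1\leq2M$, and $M\leq M'\leq
4S_f$ by~\eqref{eq:dominate}. By Lemma~\ref{lem:walks} and the choice of $L$,
\[
\delta^{L+1}J_1Q^{L+1}\leq\delta^{L+1}(L+2)^s\sum_{k<s}J_1Q^k
\leq\delta^{L+1-s}(L+2)^sM'\leq M'.
\]
Therefore $\delta M'Q\leq2M'$, and so $MQ_g\leq4MQ\leq128m\,M$ for every move
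$g$. Since $2\varepsilon=1/(128m)$, all constraints in~\eqref{eq:all} can be
satisfied. All the distributions defined here have one-attribute marginals
$\pi$, so we have a solution.
\end{proof}

\subsection{The Dichotomy and Its Consequences for Probability Distributions}

We can now assemble the main result.

\begin{theorem} \label{thm:main}
Let $K$ be a positive semiring. The following statements are equivalent:
\begin{enumerate} \itemsep=0pt
\item[(a)] $K$ has a non-zero element $a$ with $a+a=a$.
\item[(b)] $\Ext(K)=\Ext(\B)$.
\item[(c)] $\Ext(K)$ is decidable.
\end{enumerate}
If they fail, then $\Ext(K)\subseteq\Ext(\Rp)\subsetneq\Ext(\B)$, and
$\Ext(K)$ is $\Pi^0_1$-hard, even on the pairs $(H,G)$ in which $H$ is $H_1$
with pendant edges attached. If $K$ is cancellative, then
$\Ext(K)=\Ext(\Rp)$, and this set is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
That (a) implies (b) is Lemma~\ref{lem:idem}, and that (b) implies (c) is
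Theorem~\ref{thm:decidable}. Suppose that (a) fails. By
Lemmas~\ref{lem:reject} and~\ref{lem:accept}, an automaton is universal if
and only if its system is $F$-valid. Lemmas~\ref{lem:average}
and~\ref{lem:pure} turn this system into a pair $(H,G)$ of the stated form.
This proves $\Pi^0_1$-hardness, so (c) fails.

The inclusions, and the equality for cancellative $K$, follow from
Lemmas~\ref{lem:noidem} and~\ref{lem:boolean}. The second inclusion is proper
because only one of the two sets is decidable. Finally, the complement of
$\Ext(\Rp)=\Ext(\Qp)$ is recursively enumerable: list the rational models of
$H$, and test each one by linear programming.
\end{proof}

\begin{example}
No automaton is needed to separate relations from distributions. Consider the
system $S=\frac12(I+J_0)$, $S=\frac12(I+S)$. Over $\B$ it is solved by
$S=I\cup J_0$. Over $\Rp$ it forces $I=J_0$, which fails in the group model
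of Lemma~\ref{lem:reject} whenever $h_0\neq1$. So Lemmas~\ref{lem:average}
and~\ref{lem:pure} turn it into an explicit pair in
$\Ext(\B)\setminus\Ext(\Rp)$.
\end{example}

For the last result, fix finite domains for the attributes and a real-valued
potential $\theta_X$ on the $X$-tuples for each $X\in H$. For $G\geq H$, let
$\mathrm{LP}_G(\theta)$ be the maximum of
$\sum_{X\in H}\sum_t\nu_X(t)\theta_X(t)$ over the $\Rp$-models $\nu$ of $G$ on
these domains. This is the local linear programming relaxation, with
clusters $G$, of the problem of maximizing $\sum_X\theta_X$.

\begin{corollary}
The following statements hold:
\begin{enumerate} \itemsep=0pt
\item It is undecidable, given $H\leq G$, whether
$\mathrm{LP}_G(\theta)=\mathrm{LP}_H(\theta)$ for all finite domains and all
potentials $\theta$.
\item For the pairs outside $\Ext(\Rp)$, the least number of values in a
model that does not extend has no computable upper bound.
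\item Some pair in $\Ext(\Rp)$ has no join plan in which all supports are
finite.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed domains, the models of $H$ form a polytope, and those that extend
to $G$ form a polytope inside it. The two are equal if and only if every
linear function has the same maximum on both. This gives~1. Equality of the
two polytopes is decidable, so a computable bound in~2 would make $\Ext(\Rp)$
decidable. For~3, one can test by linear programming whether a given finite
set of patterns supports a join plan. So the pairs that have a finitely
supported plan form a recursively enumerable subset of $\Ext(\Rp)$. This
subset is proper, because a $\Pi^0_1$-hard set is not recursively enumerable.
\end{proof}

\section{Concluding Remarks}

Three questions are left open by these results.

\begin{itemize}
\item We have identified $\Ext(K)$ when $K$ has an idempotent and when $K$ is
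cancellative. For the remaining positive semirings, we have shown that it is
an undecidable subset of $\Ext(\Rp)$. Is it always equal to $\Ext(\Rp)$? If
so, there are exactly two extension properties. The difficulty is to give
meaning to an infinite join plan over such a semiring.

\item The algorithm for $\Ext(\B)$ terminates by a compactness argument, which
gives no explicit bound on the number of semijoin rounds. What is the
complexity of this problem?

\item We have worked up to normalization, which changes nothing for ordinary
relations or for probability distributions. For bags one can instead require
exact equality of marginals, as in~\cite{AK21}. Joins and averages are then
no longer available. Is the resulting extension property decidable?
\end{itemize}

\end{document}
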